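# The Limits of Sharing One Embedding across Hyperedge Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph embedding model of Zhen and Wang uses a null vertex to let hyperedges of all sizes up to $m$ share one $r$-dimensional embedding of the $n$ vertices. Its augmented tensor can be estimated once the sparsity factor satisfies $s_n\gg n^{1-m}\log n$. We determine how far this guarantee extends, in the worst case over bounded embeddings, for fixed $m\ge3$ and $r\ge2$ and known $s_n$. For $r\le m$ we find the minimax rate for the embedding itself, in mean absolute error and up to constants. Consistency holds exactly when $n^bs_n\to\infty$, where $b$ is the largest odd integer not exceeding $m-r+1$. We also find the consistency threshold for the hyperedge probabilities of each size. Finally, for a fixed number of separated communities and large $r$, the threshold for community detection climbs in steps to $n^{-2}$ as the communities become more heterogeneous. Each step is located up to a constant factor. The estimators that match our lower bounds are not computationally efficient.

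**Keywords:** Latent space model, minimax lower bound, non-uniform hypergraph, null vertex, power sums

## 1 Introduction

Co-authorship, metabolic reactions and many other interactions involve groups of varying size, and are naturally recorded as non-uniform hypergraphs. The number of observed groups can differ greatly from one size to another. A model that ties the sizes together is therefore attractive, because abundant hyperedges of one size may make up for scarce hyperedges of another.

Much of the existing theory concerns block models, including spectral partitioning (Ghoshdastidar and Dukkipati, 2017), tensor power iteration (Ke et al., 2019) and recovery down to the Kesten–Stigum bound (Fernandez et al., 2026). Zhen and Wang (2021) proposed the hypergraph embedding model (HEM), which gives every vertex its own vector and pads short hyperedges with a single null vertex. For fixed $r$, they estimate the augmented tensor when $s_n\gg n^{1-m}\log n$. They obtain community detection at the same sparsity, under conditions that force the spread within communities to vanish. Zhu et al. (2026) proved a minimax lower bound for the tensor in a directed version of HEM, tight up to a logarithm. In a different model, built from pairwise inner products, Nie et al. (2026) showed that the latent positions attain the rate of the most informative size used.

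Under HEM, however, the tensor loss is dominated by the largest hyperedges. These results leave open how well one can recover the embedding, the smaller hyperedge probabilities, or communities of non-vanishing spread.

In this paper we settle these questions in the minimax sense. Our starting point is that the null vertex makes the hyperedges of size $l$ a noisy measurement of the $l$th power sum of the columns of the embedding. As the hypergraph becomes sparser, the *lowest* power sums are lost first. This reverses the situation in finite mixtures, where rates come from comparing the first several moments (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023; Hundrieser et al., 2025). Without noise, $r$ positive numbers are determined by any $r$ of their power sums (Steinig, 1971; Melánová et al., 2021). We need a sharp quantitative version for numbers of either sign.

We make three contributions.

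1. For $2\le r\le m$, we determine the minimax rate for the embedding at every sparsity. It has four terms, none of which can be dropped. Two extra embedding dimensions raise the required density by a factor $n^2$.
2. We determine the consistency threshold for every hyperedge size. For each size below the largest even one, it improves on the bound of Zhen and Wang (2021) by a factor of at least $n$.
3. We show that community detection tolerates a constant amount of heterogeneity, and we locate, up to constants, the levels at which its threshold jumps.

Section 2 sets up the model, and Section 3 constructs the estimator. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Fix $m\ge3$, $r\ge2$ and $c_0\ge1$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on these numbers, and $n$ is sufficiently large. The parameter space is
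$$\Xi=\{\alpha\in\mathbb R^{n\times r}:\max_i|\alpha_i|\le c_0\},$$
where $\alpha_i$ is the $i$th row and $|\cdot|$ is the Euclidean norm. With $\alpha_{\cdot j}$ denoting the $j$th column, put
$$M_l(\alpha)=\sum_{j=1}^r\alpha_{\cdot j}^{\otimes l},\qquad f_l(x)=\{1+\exp(-r^{(l-m)/2}x)\}^{-1}.$$
HEM embeds the null vertex at $r^{-1/2}\mathbf 1_r$. Hence each set $\{i_1,\dots,i_l\}$ with $1\le l\le m$ is a hyperedge, independently, with probability $s_nf_l(M_l(\alpha^*)_{i_1\dots i_l})$. Here $\alpha^*\in\Xi$ is unknown and $s_n\in(0,1]$ is known. Let $A_l$ be the adjacency tensor of the hyperedges of size $l$.

For vectors in $\mathbb R^n$ and tensors over $[n]^l$, the inner product $\langle\cdot,\cdot\rangle$, the $L_2$ norm $\|\cdot\|$ and the $L_1$ norm $\|\cdot\|_1$ are taken with respect to the uniform probability measure. We write $T^\circ$ for $T$ with all entries having a repeated index set to zero, and $\|T\|_\circ=\|T^\circ\|$. Embeddings are compared by
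$$W(\alpha,\alpha')=\min_{\pi\in S_r}\sum_{j=1}^r\|\alpha_{\cdot j}-\alpha'_{\cdot\pi(j)}\|_1.$$
For $x,y\in\mathbb R^d$, we likewise write $W(x,y)=\min_\pi\sum_j|x_j-y_{\pi(j)}|$, and
$$p_l(x)=\sum_jx_j^l,\qquad \Delta_l=|p_l(x)-p_l(y)|.$$

Three integers govern the results:

- $q$ is the largest even integer not exceeding $m$;
- $a=m-r+1$;
- $b$ is the largest odd integer not exceeding $a$.

Finally, set
$$\delta_l=(n^ls_n)^{-1/2},\qquad\tau=\delta_{q-1}^{1/q}.$$
The expected number of hyperedges of size $l$ is of order $\delta_l^{-2}$. Each of $\delta_l$, $\delta_l^{1/l}$ and $\delta_{l-1}^{1/l}$ is non-increasing in $l$, and
$$\tau\ge n^{-1/2},\qquad \tau^{l+1}\le\delta_l\ \ (l<q),\qquad\delta_{l-1}\le\tau^l\ \ (l\ge q).\tag{1}$$

## 3 Embedding estimation in hypergraphs

The estimator first learns a subspace and then matches moments within it. This strategy is borrowed from work of Doss et al. (2023) on Gaussian mixtures. The nonlinear link and the unobserved diagonal entries require additional steps. Below, $C_1,C_2,C_3$ are large constants, chosen in that order.

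### 3.1 Pilot estimates

Given $\mathcal M\subset M_l(\Xi)$ and $\eta>0$, fix a maximal $\eta$-separated subset of $\mathcal M$ in $\|\cdot\|_\circ$. The *net estimator* for $(\mathcal M,\eta)$ maximizes the likelihood of $A_l$ over this subset. For each $l\in[m]$, let $\widetilde T_l$ be the net estimator for $(M_l(\Xi),C_1\delta_{l-1})$, and define
$$\mathcal C_l=\{\alpha\in\Xi:\|M_l(\alpha)-\widetilde T_l\|_\circ\le C_2\delta_{l-1}\},\qquad\mathcal C=\bigcap_{l=1}^m\mathcal C_l.$$

### 3.2 Subspace and test vectors

A *spanner* of a finite family of vectors is a linearly independent subfamily that represents every member with coefficients in $[-1,1]$. A basis of maximal volume is a spanner (Awerbuch and Kleinberg, 2008). *Successive spanners* are obtained by repeatedly choosing a spanner and deleting it from the family.

Choose $\widetilde\alpha\in\Xi$ with $M_q(\widetilde\alpha)=\widetilde T_q$. Let $B_0$ index the union of $2rm+1$ successive spanners of its rows. Let $V$ be the column space of $\widetilde\alpha$ after the rows in $B_0$ are set to zero. By Auerbach's lemma and the Hahn–Banach theorem, there are $v_1,\dots,v_r\in[-1,1]^n$ with
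$$\|z\|_1\le\sum_{j=1}^r|\langle z,v_j\rangle|\qquad(z\in V).\tag{2}$$
Let $\mathcal G_l$ be the set of all products $v_{j_1}\otimes\dots\otimes v_{j_l}$. These objects depend on the data only through $A_q$.

### 3.3 Corrected moment matching

For $l<q$ with $\delta_l\le1$, let $\widehat T_l$ be the net estimator for $(M_l(\mathcal C_q),C_3\delta_l^{1/2})$. We remove its first-order bias by the usual one-step correction,
$$\Psi_l(T,g)=\Big\langle\Big(T+\frac{A_l/s_n-f_l(T)}{f_l'(T)}\Big)^{\circ},\,g\Big\rangle,$$
where the operations are entrywise. When $r\le m$ and $\delta_b\le1$, the estimator is
$$\widehat\alpha\in\arg\min_{\alpha\in\mathcal C}\ \max_{b\le l<q}\ \max_{g\in\mathcal G_l}\ \delta_l^{-1}\big|\langle M_l(\alpha)^\circ,g\rangle-\Psi_l(\widehat T_l,g)\big|.\tag{3}$$
If $\delta_b>1$ or $\mathcal C$ is empty, we set $\widehat\alpha=0$.

## 4 Asymptotic theory

### 4.1 Minimax rate in estimating $\alpha^*$

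We begin with a deterministic inequality, which compares two multisets through their highest power sums.

**Proposition 1.** *Let $2\le r\le m$ and $x,y\in[-L,L]^r$, and put $t=\max_{b\le l\le m}\Delta_l^{1/l}$. Then, with a constant that also depends on $L$,*
$$W(x,y)\lesssim t+\max_{a\le l\le m}\Delta_l^{1/\max(l,r)}+t^{(a+1)/(r-1)}.$$

Thus the top $r$ power sums suffice when $a$ is odd. When $a$ is even one more is needed, because a small coordinate can change sign while the others compensate.

**Theorem 1.** *Let $2\le r\le m$. Uniformly in $s_n\in(0,1]$,*
$$\inf_{\widehat\alpha}\sup_{\alpha^*\in\Xi}\mathbb E\,W(\widehat\alpha,\alpha^*)\asymp\min\Big\{1,\ \delta_{q-1}^{1/q}+\delta_b^{1/b}+\delta_a^{1/r}+\delta_b^{\frac{a+1}{b(r-1)}}\Big\},$$
*and the estimator (3) attains this rate. In particular, the minimax risk tends to zero if and only if $n^bs_n\to\infty$.*

Each term has its own cause. The first comes from a pair of small opposite columns in an unknown direction. The second comes from small parallel columns, and the third from $r$ large columns that nearly coincide. The fourth arises when $r-1$ nearly coincident columns hide a sign change in the remaining one.

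The risk of any estimator is continuous in $\alpha^*$, so the theorem is unchanged if $\alpha^*$ is required to have full column rank. The restriction $r\le m$ is necessary for a classical reason. The roots of two monic polynomials of degree $r$ that differ only in the constant term have the same first $r-1$ power sums.

### 4.2 Thresholds for each hyperedge size

We next consider the hyperedge probabilities of a given size $k$. After division by $s_n$, estimating them is equivalent to estimating $M_k(\alpha^*)^\circ$.

**Theorem 2.** *Let $r\ge2$ and $k\in[m]$. Put $\nu_k=k-1$ if $k\ge q$, and $\nu_k=\max(k,b)$ if $k<q$. Then*
$$\inf_{\widehat T}\sup_{\alpha^*\in\Xi}\mathbb E\|\widehat T-M_k(\alpha^*)\|_\circ\to0\quad\Longleftrightarrow\quad n^{\nu_k}s_n\to\infty.$$

Theorem 1 of Zhen and Wang (2021) gives consistency at size $k$ when $n^{k-1}s_n\gg\log n$, that is, from more than $n\log n$ hyperedges of that size. For $k<q$, Theorem 2 shows that any diverging number of them suffices. For $k<b$, consistency is possible even when none is observed. No further borrowing across sizes is possible in the worst case.

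### 4.3 Thresholds in community detection

Fix $K\ge2$ and $\kappa\in[0,1)$. Let $\mathcal P_\kappa$ consist of all pairs $(\alpha,\psi)$ with $\alpha\in\Xi$ and $\psi:[n]\to[K]$ such that
$$|\alpha_i-\alpha_{i'}|\le\kappa\ \text{ if }\psi_i=\psi_{i'},\qquad|\alpha_i-\alpha_{i'}|\ge1\ \text{ if }\psi_i\ne\psi_{i'}.$$
The number $\kappa$ measures heterogeneity, and the partition is determined by the embedding. Let $\mathrm{err}(\psi,\psi')$ be the fraction of differing labels, minimized over relabelings. We say that detection is *possible* if some estimator satisfies $\sup_{\mathcal P_\kappa}\mathbb E\,\mathrm{err}(\widehat\psi,\psi^*)\to0$.

**Theorem 3.** *There is a constant $C_m$, depending only on $m$, such that the following holds for all fixed $r\ge2$ and $K\ge2$.*

*(i) If $\kappa<r^{1/q-1/2}$, detection is possible if and only if $n^{q-1}s_n\to\infty$.*

*(ii) If $l$ is even, $2\le l\le q-2$, and*
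$$C_m\,r^{1/(l+2)-1/2}\le\kappa<r^{1/l-1/2},$$
*detection is possible if and only if $n^ls_n\to\infty$.*

The intervals in (ii) are non-empty when $r$ is large. The steps occur because hyperedges of even size $l$ reveal the $\ell_l$ distances between embedding vectors, which can differ from Euclidean distances by a factor $r^{1/2-1/l}$.

For even $m$, part (i) extends consistency to non-vanishing heterogeneity and removes the logarithm from the sparsity condition of Zhen and Wang (2021). Part (ii) shows that the permitted heterogeneity cannot be increased by more than a constant factor. The examples behind (ii) have two balanced communities and satisfy their Assumptions A and B.

## 5 Examples

Table 1 evaluates Theorem 1 in several cases. Each of the four terms dominates somewhere in the table.

*Table 1: Minimax rate for the embedding, above the consistency threshold.*

| $m$ | $r$ | Threshold for $s_n$ | Rate |
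|---|---|---|---|
| 3 | 2 | $n^{-1}$ | $(ns_n)^{-1/4}$ |
| 4 | 2 | $n^{-3}$ | $(n^3s_n)^{-1/8}$ |
| 4 | 3 | $n^{-1}$ | $(ns_n)^{-1/2}+(n^2s_n)^{-1/6}$ |
| 6 | 3 | $n^{-3}$ | $(n^5s_n)^{-1/12}+(n^3s_n)^{-1/6}$ |
| 6 | 5 | $n^{-1}$ | $(n^2s_n)^{-1/10}+(ns_n)^{-3/8}$ |

For $m=6$, Theorem 3 gives three thresholds for community detection:

- $n^{-5}$ when $\kappa<r^{-1/3}$;
- $n^{-4}$ when $C_6r^{-1/3}\le\kappa<r^{-1/4}$;
- $n^{-2}$ when $C_6r^{-1/4}\le\kappa<1$.

For odd $m$, the threshold is $n^{2-m}$ even without heterogeneity. Take $m=3$, $r=K=2$ and community centers $\pm(1/2,-1/2)$. Every triple then has probability $s_n/2$, and Section A.6 shows that no method is uniformly consistent on these models at $s_n=n^{-3/2}$. In the arXiv version of Zhen and Wang (2021), the core tensor in Assumption A includes the index of the null vertex, and this example satisfies that assumption with constant separation. Their Theorem 2 should therefore be read with Assumption A imposed on the non-null entries.

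## 6 Conclusion

The null vertex turns a non-uniform hypergraph into a moment problem in which the low moments are the noisiest. This gives the minimax rate for the embedding and sharp sparsity exponents for hyperedge probabilities and heterogeneous communities. The results are worst-case and do not exclude faster rates at well-conditioned embeddings. We have not treated diverging $r$, the Frobenius loss for the embedding, efficient algorithms, or the constant-factor gaps between the intervals of Theorem 3.

## Appendix: Proofs

All logits are bounded. Hence the Kullback–Leibler (KL), $\chi^2$ and squared Hellinger divergences between Bernoulli laws with means $s_nf_l(x)$ and $s_nf_l(x')$ are all of order $s_n(x-x')^2$. In particular,
$$\mathrm{KL}(P_\alpha,P_{\alpha'})\lesssim\sum_{l=1}^m\delta_l^{-2}\|M_l(\alpha)-M_l(\alpha')\|_\circ^2.\tag{4}$$

### A.1 Lemmas for the estimator

Say that $\mathcal M$ has *dimension $D\ge1$ at scale $\eta$* if, for all $x\ge1$, every $\eta$-separated subset of diameter at most $x\eta$ has at most $(2x)^D$ elements. The first part of the next lemma follows Le Cam (1973) and Birgé (1983).

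**Lemma 1.** *Let $\mathcal M\subset M_l(\Xi)$ be a fixed set containing $T^*=M_l(\alpha^*)$. Suppose it has dimension $D$ at scale $\eta$, where $\eta^2\ge D\delta_l^2$. Then the net estimator satisfies*
$$P(\|\widehat T-T^*\|_\circ>x\eta)\le e^{-cDx^2}\qquad(x\ge C).$$
*Moreover, for every fixed $g$ with entries in $[-1,1]$,*
$$\mathbb E\big|\Psi_l(\widehat T,g)-\langle T^{*\circ},g\rangle\big|\lesssim\delta_l+\eta^2.$$

*Proof.* Let $T_0$ be a net point within $\eta$ of $T^*$, and let $L_T$ denote the likelihood. Apply Markov's inequality to $(L_T/L_{T_0})^{1/4}$, and then Cauchy–Schwarz:
$$P(L_T\ge L_{T_0})\le\Big(\mathbb E\sqrt{L_T/L_{T^*}}\Big)^{1/2}\big(\mathbb E\,L_{T^*}/L_{T_0}\big)^{1/4}\le\exp\Big(-\frac{c\|T-T^*\|_\circ^2-C\eta^2}{\delta_l^2}\Big).$$
At most $(4x)^D$ net points lie within $x\eta$ of $T^*$. Summing over shells proves the first claim.

By Taylor's theorem,
$$\Psi_l(T,g)-\langle T^{*\circ},g\rangle=N(T)+O(\|T-T^*\|_\circ^2),\qquad N(T)=\Big\langle\Big(\frac{A_l/s_n-f_l(T^*)}{f_l'(T)}\Big)^\circ,g\Big\rangle.$$
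We have $\mathbb EN(T^*)^2\lesssim\delta_l^2$. For fixed $T$, the difference $N(T)-N(T^*)$ is a sum of independent centered terms bounded by $C\delta_l^2$, with total variance at most $C\delta_l^2\|T-T^*\|_\circ^2$.

Apply Bernstein's inequality to all net points within $x\eta$ of $T^*$. They all satisfy $|N(T)-N(T^*)|\le x^2\eta^2$, except with probability $2(4x)^De^{-cDx^2}$. Combining this with the first claim and integrating over $x$ proves the second. ∎

**Lemma 2.** *The set $M_l(\Xi)$ has dimension $Cn$ at every scale.*

*Proof.* We use the sampling argument of Dudley (1978) and the following theorem of Warren (1968): $J\ge d$ polynomials of degree at most $m$ in $d$ real variables realize at most $(4emJ/d)^d$ sign patterns in $\{\pm1\}^J$.

Let $T_1,\dots,T_N$ be $\eta$-separated with diameter at most $x\eta$. The Euclidean vectors $(T_i^\circ-T_1^\circ,x\eta)$ make pairwise angles at least $1/(2x)$. A uniformly random hyperplane through the origin therefore separates a given pair with probability at least $1/(2\pi x)$. By a union bound, some $J=nr+\lceil4\pi x\log N\rceil$ hyperplanes avoid all these vectors and separate all pairs.

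The side of a hyperplane is the sign of a polynomial of degree at most $m$ in $\alpha$. So $y=N^{1/(nr)}$ satisfies $y\le Cx(1+\log y)$, which gives $y\le(C'x)^2$. ∎

Lemmas 1 and 2 show that
$$P(\alpha^*\notin\mathcal C)\le me^{-cn}.\tag{5}$$

The next lemma controls the unobserved diagonal entries.

**Lemma 3.** *For any $\alpha,\alpha'\in\Xi$ there is a set $B\subset[n]$ with $|B|\le2rm$ and the following property. Let a bar denote setting the rows in $B$ to zero. Put $U_l=M_l(\alpha)-M_l(\alpha')$ and $\bar U_l=M_l(\bar\alpha)-M_l(\bar\alpha')$. Then, for all $l\in[m]$,*
$$\|\bar U_l\|\lesssim\|U_l\|_\circ,\qquad\|\bar U_l-U_l^\circ\|_1\lesssim n^{-1/2}\|U_l\|_\circ.$$

*Proof.* Let $B$ index the union of $m$ successive spanners $S_1,\dots,S_m$ of the vectors $(\alpha_i,\alpha_i')\in\mathbb R^{2r}$. Each entry of $U_l$ is multilinear in these vectors.

Take a tuple of indices outside $B$. At each position $k$ whose index has already appeared, expand the corresponding vector in $S_k$. This writes the entry as a combination, with coefficients in $[-1,1]$, of at most $(2r)^l$ entries with distinct indices. Each such entry arises from at most $l^l$ tuples, because every replaced index equals a retained one. This proves the first bound.

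The tensor $\bar U_l-U_l^\circ$ is supported on tuples that meet $B$ or repeat an index. These form a fraction $O(1/n)$ of all tuples, so the second bound follows by Cauchy–Schwarz. ∎

**Lemma 4.** *Every column of every $\alpha\in\mathcal C_q$ lies within $L_2$ distance $C\tau$ of $V$. If $l<q$ and $\delta_l\le1$, then $M_l(\mathcal C_q)$ has dimension $D$ at scale $\eta=C_3\delta_l^{1/2}$, for some $D$ with $D\delta_l^2\le\eta^2$.*

*Proof.* Apply Lemma 3 to $\alpha$ and $\alpha'=\widetilde\alpha$. Let $z$ be a column of $\alpha$, and write $\bar z=\bar\alpha'\lambda+y$ with $y$ orthogonal to the columns of $\bar\alpha'$. Pair $\bar U_q$ with the unit tensor proportional to $\bar z^{\otimes(q-2)}\otimes y^{\otimes2}$. The columns of $\bar\alpha'$ contribute zero. The columns of $\bar\alpha$ contribute non-negative terms, since $q$ is even. Therefore
$$\|\bar z\|^{q-2}\|y\|^2\lesssim\tau^q,$$
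which also holds trivially if $y=0$.

Since $\|y\|\le\|\bar z\|$, we obtain $\|y\|\lesssim\tau$. Treating the cases $\|\bar z\|\le\tau$ and $\|\bar z\|>\tau$ separately, and using (1), we also obtain for $l<q$
$$\|\bar z\|^{2l-2}\|y\|^2\lesssim\|\bar z\|^{l-1}\|y\|^2\lesssim\tau^{l+1}\le\delta_l.\tag{6}$$

Let $z'\in V$ be $\widetilde\alpha\lambda$ with the coordinates in $B_0$ set to zero. Then $z-z'$ equals $y$ outside $B\cup B_0$ and is bounded on $B_0$. One of the $2rm+1$ spanners forming $B_0$, say $S$, avoids $B$. For $i\in B\setminus B_0$, it gives
$$|z'_i|\le\sum_{i'\in S}|z_{i'}-y_{i'}|\lesssim1+\sqrt n\,\|y\|.$$
Thus $\mathrm{dist}(z,V)\lesssim\|y\|+n^{-1/2}\lesssim\tau$, which is the first claim. By (6),
$$\mathrm{dist}(z^{\otimes l},V^{\otimes l})\le l\,\|z\|^{l-1}\mathrm{dist}(z,V)\lesssim\delta_l^{1/2}+n^{-1/2}.$$

If $\delta_l>1/n$, it follows that $M_l(\mathcal C_q)$ lies within $\eta/4$ of a linear space of dimension at most $r^m$. A volume comparison then gives $D=3r^m$. If $\delta_l\le1/n$, Lemma 2 gives $D=Cn$. In both cases $D\delta_l^2\lesssim\delta_l$, as required. ∎

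Since $A_l$ is independent of $A_q$ for $l<q$, Lemma 1 now applies to $\widehat T_l$ conditionally on $A_q$, on the event $\alpha^*\in\mathcal C_q$.

### A.2 Proof of Proposition 1

Let $F(u)=\#\{j:y_j\le u\}-\#\{j:x_j\le u\}$. Then
$$W(x,y)=\int|F|,\qquad\Delta_l=l\,\Big|\int u^{l-1}F(u)\,du\Big|.$$
Call a maximal interval on which $F$ has constant nonzero sign a *block*. The total variation of $F$ is at most $2r$, and each block contributes at least $2$. So there are at most $r$ blocks, and it suffices to bound their lengths.

*Claim.* Let $G$ be an integer-valued step function supported in $[-L,L]$, and suppose $u^{k-1}G(u)$ has at most $d-1$ sign changes. Let $I$ be a block of $G$ of length $h$, and put $R=\sup_I|u|$. Then, for some $l\in\{k,\dots,k+d-1\}$,
$$h^{\max(l,d)}\lesssim h^dR^{l-d}\lesssim\Big|\int u^{l-1}G\Big|.\tag{7}$$

The first inequality holds because $h/2\le R\le L$. For the second, let $u_1,u_2,\dots$ be the points of sign change, and put
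$$Q(u)=\pm\prod_i\frac{u-u_i}{\max(|u_i|,R)},$$
with the sign chosen so that $u^{k-1}QG\ge0$. The coefficient of $u^j$ in $Q$ is $O(R^{-j})$.

The set of $u\in I$ with $|u|\ge R/2$ and $|u-u_i|\ge h/(16d)$ for all $i$ has measure at least $h/8$. On this set each factor of $Q$ has modulus $\gtrsim h/R$, as one checks separately for $|u_i|\le2R$ and $|u_i|>2R$. Hence
$$hR^{k-1}(h/R)^{d-1}\lesssim\int u^{k-1}QG\lesssim\sum_{j=0}^{d-1}R^{-j}\Big|\int u^{k+j-1}G\Big|,$$
which proves the claim.

Suppose first that $a$ is odd, or that no block of $F$ contains $0$ in its interior. Then $u^{a-1}F$ has at most $r-1$ sign changes. By (7) with $(k,d)=(a,r)$, every block has length $\lesssim\max_{l\ge a}\Delta_l^{1/\max(l,r)}$.

Otherwise $a$ is even and some block $I_0$ contains $0$. For this block $R\asymp h$. Since $b-1$ is even, (7) applies with $(k,d)=(b,r)$. It gives $h^l\lesssim\Delta_l$ for some $l\ge b$, so $h\lesssim t$.

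Now let $G$ be $F$ with $I_0$ removed. It has at most $r-1$ blocks, and $|\int u^{l-1}G|\lesssim t^l$ for $b\le l\le m$. Apply (7) with $(k,d)=(a+1,r-1)$. Each remaining block satisfies $h^{\max(l,r-1)}\lesssim t^l$ for some $l\ge a+1$. Hence $h\lesssim t+t^{(a+1)/(r-1)}$. ∎

### A.3 Proof of the upper bound in Theorem 1

We may assume $\delta_b\le1$. By (5) and $\tau\ge n^{-1/2}$, we may also work on the event $\alpha^*\in\mathcal C$. Let $Y$ be one plus the value of the objective in (3) at $\alpha^*$. Lemmas 1 and 4 give $\mathbb E[Y\mathbf 1\{\alpha^*\in\mathcal C\}]\lesssim1$.

Apply Lemma 3 with $\alpha=\alpha^*$ and $\alpha'=\widehat\alpha$. Both lie in $\mathcal C$, so
$$\|\bar U_l\|\lesssim\delta_{l-1},\qquad\|\bar U_l-U_l^\circ\|_1\lesssim\delta_l.$$
By (3), we also have $|\langle U_l^\circ,g\rangle|\le2Y\delta_l$ for $b\le l<q$ and $g\in\mathcal G_l$.

Write $\Phi z=(\langle z,v_j\rangle)_{j\le r}$. Choose a unit vector $\lambda\in\mathbb R^r$ such that $|\lambda^T\Phi z|\ge c|\Phi z|$ for all $r^2$ differences $z=\bar\alpha_{\cdot j}-\bar\alpha'_{\cdot j'}$. For small $c$, a random unit vector has this property with positive probability. Put
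$$v=\sum_j\lambda_jv_j,\qquad x_j=\langle\bar\alpha_{\cdot j},v\rangle,\qquad y_j=\langle\bar\alpha'_{\cdot j},v\rangle.$$
By Lemma 4, each difference $z$ is within $C\tau$ of $V$. So (2) gives $\|z\|_1\lesssim|x_j-y_{j'}|+\tau$, and therefore
$$W(\alpha^*,\widehat\alpha)\lesssim W(x,y)+\tau.$$
Since $\Delta_l=|\langle\bar U_l,v^{\otimes l}\rangle|$, we have
$$\Delta_l\lesssim Y\delta_l\ \ (b\le l<q),\qquad\Delta_l\lesssim\delta_{l-1}\le\tau^l\ \ (l\ge q).$$

It remains to bound the three terms of Proposition 1.

- By monotonicity, $t\lesssim Y(\delta_b^{1/b}+\tau)$.
- In the second term, indices $l\ge r$ contribute at most $t$. Indices $a\le l<\min(r,q)$ contribute $O(Y\delta_a^{1/r})$. An index with $q\le l<r$ exists only if $r=m$. In that case $a=1$ and $\Delta_l\lesssim\delta_{l-1}\le\delta_a$.
- The third term is $O(t)$ unless $a+1<r-1$. In that case $a<q$, so (1) gives $\tau^{(a+1)/(r-1)}\le\delta_a^{1/(r-1)}\le\delta_a^{1/r}$. The term is then $\lesssim Y\big(\delta_b^{(a+1)/(b(r-1))}+\delta_a^{1/r}\big)$.

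Taking expectations completes the proof. ∎

### A.4 Constructions for the lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose models are indexed by $\{\pm1\}^N$, neighbors have KL divergence $O(1)$, and the loss is a pseudometric that is at least $\beta$ times the Hamming distance on these models. Then the minimax risk is $\gtrsim\beta N$.

*Two-point models.* Given $x,y\in[-2,2]^r$, consider the embedding with all rows equal to $x/(2\sqrt r)$ and the one with all rows equal to $y/(2\sqrt r)$. By (4) and the case $N=1$, if
$$\Delta_l\lesssim\delta_l\quad\text{for all }l\in[m],\tag{8}$$
then the risk in Theorem 1 is $\gtrsim W(x,y)$, and the risk in Theorem 2 is $\gtrsim\Delta_k$.

*Cube models.* Let $w$ range over the sign vectors in which $\lceil n/4\rceil$ coordinates are fixed at $1$ and another $\lceil n/4\rceil$ are fixed at $-1$. For $t\le1/2$, let $\alpha^w$ have columns $tw,-tw,0,\dots,0$. Then $M_l(\alpha^w)=0$ for odd $l$. By (4) and (1), neighbors satisfy
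$$\mathrm{KL}\lesssim\sum_{l\le q}t^{2l}\delta_{l-1}^{-2}=O(1)\quad\text{whenever }t\lesssim\tau.\tag{9}$$
If $w$ and $w'$ differ in $H$ coordinates, then $H\le n/2$, and
$$W(\alpha^w,\alpha^{w'})\gtrsim tH/n,\qquad\mathrm{err}(w,w')=H/n,\qquad\|w^{\otimes k}-w'^{\otimes k}\|_\circ\gtrsim H/n.\tag{10}$$
The last bound follows by counting tuples with one index at which $w$ and $w'$ differ and all other indices among the fixed coordinates.

The next two lemmas supply the pairs $x,y$.

**Lemma 5.** *Let $k\in[m]$ and $d=m-k+1$. There is $c>0$ with the following property. Let $\xi=(\xi_k,\dots,\xi_m)$ satisfy $0<|\xi_k|\le c$ and $|\xi_l|\le c|\xi_k|$ for $l>k$. Then there are $x,y\in[1/2,2]^d$, depending continuously on $\xi$, such that*
$$p_l(x)-p_l(y)=\xi_l\ \ (k\le l\le m),\qquad\Delta_l\asymp|\xi_k|\ \ (1\le l\le k),\qquad W(x,y)\gtrsim|\xi_k|^{1/d}.$$

*Proof.* For $z\in\mathbb R^d$, let $\omega(z)=(p_1(z),\dots,p_d(z))$. By Newton's identities, each $p_i(z)$ with $i>d$ is a polynomial in $\omega(z)$ without constant or linear terms. Hence $p_l(\mathbf 1+z)=G_l(\omega(z))$ for a polynomial $G_l$ whose linear part is $\sum_{i=1}^d\binom li\omega_i$.

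For $\omega\ne0$, this linear part is a nonzero polynomial in $l$ of degree at most $d$ that vanishes at $0$. It cannot also vanish at the $d$ points $k,\dots,m$. So $G=(G_k,\dots,G_m)$ is a local diffeomorphism at $0$.

Let $\beta$ solve $DG(0)\beta=(1,0,\dots,0)$, and put $Q(l)=\sum_i\binom li\beta_i$. This polynomial has the $d$ roots $0,k+1,\dots,m$. Hence $\beta_d\ne0$, and $Q(l)\ne0$ for $1\le l\le k$.

Fix $\zeta\in\mathbb R^d$ with distinct coordinates, so that $\omega$ is a local diffeomorphism at $\zeta$. For a small constant $\varepsilon>0$, put
$$h=(|\xi_k|/\varepsilon)^{1/d},\qquad\omega'=G^{-1}\big(G(\omega(h\zeta))+\xi\big).$$
As $c\to0$ with $\varepsilon$ fixed, we have, uniformly in $\xi$,
$$\omega'-\omega(h\zeta)=\xi_k(\beta+o(1)),\qquad G_l(\omega')-G_l(\omega(h\zeta))=\xi_k(Q(l)+o(1)).$$
In particular, $h^{-i}\omega'_i=p_i(\zeta)+O(\varepsilon)$ for $i\le d$. If $\varepsilon$ is small, then $\omega'=\omega(h\zeta')$ for a real vector $\zeta'$ near $\zeta$, which depends continuously on $\xi$. Moreover, $|p_d(\zeta')-p_d(\zeta)|\ge\varepsilon|\beta_d|/2$, so $W(\zeta,\zeta')\gtrsim1$. Take $x=\mathbf 1+h\zeta'$ and $y=\mathbf 1+h\zeta$. ∎

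**Lemma 6.** *Let $2\le r\le m$. For every sufficiently small $t>0$ there are $x,y\in[-2,2]^r$ such that*
$$\Delta_l=0\ \ (b<l\le m),\qquad t^{l+1}\lesssim\Delta_l\lesssim t^l\ \ (1\le l\le b),\qquad W(x,y)\gtrsim t.$$
*If $a$ is even, then also $W(x,y)\gtrsim t^{(a+1)/(r-1)}$.*

*Proof.* If $a$ is odd, apply Lemma 5 with $k=a$ and $\xi=(c,0,\dots,0)$, and multiply both vectors by $t$.

Suppose $a$ is even. For $t'\in[t/2,2t]$, apply Lemma 5 with $k=a+1$ and $\xi_l=(-t')^l-t^l$. This is allowed because $a+1$ is odd, so that $|\xi_{a+1}|\asymp t^{a+1}$. We obtain $x^0,y^0\in[1/2,2]^{r-1}$. Put $x=(t,x^0)$ and $y=(-t',y^0)$. Then $\Delta_l=0$ for $l>a$, while for $l\le a$,
$$p_l(x)-p_l(y)=t^l-(-t')^l+e_l,\qquad|e_l|\asymp t^{a+1}.$$

For $l=a$, this expression is positive at $t'=t/2$ and negative at $t'=2t$. By continuity, we may choose $t'$ so that it vanishes. Then $|t^a-t'^a|\asymp t^{a+1}$, and so $|t-t'|\asymp t^2$. For $l\le b=a-1$, it follows that $\Delta_l\asymp t^l$ if $l$ is odd and $\Delta_l\asymp t^{l+1}$ if $l$ is even.

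Matching coordinates in increasing order is optimal. Hence $W(x,y)=t+t'+W(x^0,y^0)\gtrsim t+t^{(a+1)/(r-1)}$. ∎

### A.5 Proofs of the lower bound in Theorem 1 and of Theorem 2

For Theorem 1, it suffices to obtain each of the four terms, truncated at $1$.

- The cube models with $t=\min(1/2,\tau)$ give the first term, by (9) and (10).
- Lemma 5 with $k=a$ and $\xi=(c\min(1,\delta_a),0,\dots,0)$ gives a pair satisfying (8). This yields the third term.
- Lemma 6 with $t=c\min(1,\delta_b^{1/b})$ gives a pair satisfying (8), because $t^l\le\delta_l$ for $l\le b$. This yields the second term, and also the fourth if $a$ is even.

If $a$ is odd, the truncated fourth term is at most the truncated third. This completes the proof of Theorem 1. ∎

We turn to sufficiency in Theorem 2. For $k\ge q$, use $\widetilde T_k$ and (5). For any $k<q$ with $\delta_k\le1$, Lemmas 1 and 4 give
$$\mathbb E\|\widehat T_k-M_k(\alpha^*)\|_\circ\lesssim\delta_k^{1/2}+e^{-cn}.\tag{11}$$
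This covers $b\le k<q$. If $k<b$, then $r\le m$, and we use $M_k(\widehat\alpha)$. It is consistent by Theorem 1, since $\|M_k(\widehat\alpha)-M_k(\alpha^*)\|^2\lesssim W(\widehat\alpha,\alpha^*)$.

For necessity, pass to a subsequence on which $\delta_{\nu_k}$ is bounded below. There are four cases.

- If $k\le b$, use Lemma 6 with constant $t$. Then (8) holds and $\Delta_k\gtrsim1$.
- If $b<k<q$, then $m-k+1\le r$. Use Lemma 5 with $\xi=(c,0,\dots,0)$, and pad the vectors with zeros. Again (8) holds and $\Delta_k\gtrsim1$.
- If $k=q$, use the cube models with $t=1/2$.
- If $k=m>q$, use the same cube with the second column set to zero. Neighbors have KL divergence $O(\delta_{m-1}^{-2})=O(1)$, and the last bound in (10) applies.

In each case the risk stays bounded away from zero. ∎

### A.6 Proof of Theorem 3

*Sufficiency.* Put $l=q$ in case (i). By (5) or (11), there is a uniformly consistent estimator $\widehat T$ of $M_l(\alpha^*)$. Choose $(\widehat\alpha,\widehat\psi)\in\mathcal P_\kappa$ to minimize $\|M_l(\widehat\alpha)-\widehat T\|_\circ$. It suffices to show that, for any two sequences $(\alpha,\psi)$ and $(\alpha',\psi')$ in $\mathcal P_\kappa$ with $n\to\infty$,
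$$\|M_l(\alpha)-M_l(\alpha')\|_\circ\to0\quad\Longrightarrow\quad\mathrm{err}(\psi,\psi')\to0.$$

Every subsequence has a further subsequence along which the empirical law of $(\alpha_i,\alpha'_i,\psi_i,\psi'_i)$ converges weakly to some $\mu$. Any $l$ points $(x_k,x'_k,g_k,g'_k)$ in the support of $\mu$, repeated or not, then satisfy
$$\sum_{j=1}^r\prod_{k=1}^lx_{kj}=\sum_{j=1}^r\prod_{k=1}^lx'_{kj}.$$
Indeed, the squared difference is continuous and has integral zero under $\mu^{\otimes l}$. Since $l$ is even, the binomial theorem gives $|x_1-x_2|_{\ell_l}=|x'_1-x'_2|_{\ell_l}$ for any two support points.

The inequalities defining $\mathcal P_\kappa$ are closed, so they also hold on the support. If $g_1=g_2$ but $g'_1\ne g'_2$, then
$$r^{1/l-1/2}\le|x'_1-x'_2|_{\ell_l}=|x_1-x_2|_{\ell_l}\le\kappa,$$
a contradiction. The same holds with the two labelings exchanged. So they agree on the support up to a permutation of $[K]$, and $\mathrm{err}(\psi,\psi')\to0$.

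*Necessity in (i).* The cube models with $t=1/2$, labeled by $w$, belong to $\mathcal P_0\subset\mathcal P_\kappa$. If $n^{q-1}s_n$ is bounded along a subsequence, then (9) and (10) keep the risk bounded away from zero. For $m=3$ and $r=2$, this is the last example of Section 5.

*Necessity in (ii).* The constants in the following construction depend only on $m$. Let $y=(1,\dots,m)$. The map $(p_1,\dots,p_m)$ is a local diffeomorphism at $y$. So there is $c\in(0,1)$ such that, whenever $\max_k|\xi_k|\le c$, some $z\in\mathbb R^m$ satisfies $p_k(z)=p_k(y)-\xi_k$ for all $k\in[m]$.

The hypothesis forces $r\ge C_m^2$. For large $C_m$ we therefore have $J=\lfloor r/2\rfloor-m\ge r/4$. Put $\zeta=(c/(2J))^{1/(l+2)}$. Take $\xi_k=2J\zeta^k$ for even $k\ge l+2$, and $\xi_k=0$ otherwise. Let $x$ consist of the resulting $z$, followed by $J$ copies each of $\zeta$ and $-\zeta$. Then
$$p_k(x)=p_k(y)\ \ (l<k\le m),\qquad|x|\ge\sqrt{2J}\,\zeta\ge c'r^{1/2-1/(l+2)}.$$
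For large $C_m$ this gives $|y|\le\kappa|x|$. Rescale both vectors by the same factor so that $|x|=1/2$.

Choose $u,w\in\{\pm1\}^n$ so that each pair of signs $(u_i,w_i)$ occurs $n/4+O(1)$ times. Define
$$\alpha_i=(u_ix,\ w_iy),\qquad\alpha'_i=(w_ix,\ u_iy),$$
adding a zero coordinate if $r$ is odd. Both $(\alpha,u)$ and $(\alpha',w)$ lie in $\mathcal P_\kappa$, and $\mathrm{err}(u,w)\to1/2$. For every $k>l$,
$$M_k(\alpha)=M_k(\alpha')=p_k(y)\,(u^{\otimes k}+w^{\otimes k}).$$
By (4), the KL divergence between the two models is $O(n^ls_n)$. If $n^ls_n$ is bounded along a subsequence, the two-point bound keeps the risk bounded away from zero. ∎
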